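\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}{\operatorname{vec}}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\patt}{\mathbf{patt}}
\newcommand{\hU}{\widehat U}
\newcommand{\tU}{\widetilde U}
\newcommand{\hT}{\widehat\Theta}

\title{Graphical SLOPE in Growing Dimension:\\ Total Variation Limits and Sharp Sample-Size Thresholds}
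\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hejn\'y et al.\ proved that, for a fixed number $p$ of variables, the rescaled error of graphical SLOPE and its pattern converge weakly to those of a penalized Gaussian quadratic problem. We let $p$ grow with the sample size $n$ and establish this approximation in total variation, which controls the error and the entire pattern jointly. No irrepresentability condition is needed. For a general smooth loss and smooth data, the distance is of order $p^2/\sqrt n$, up to explicit terms for penalty bias, cluster separation and consistency. For the Gaussian loss (GSLOPE) with elliptical data, it improves to $p^{3/2}/\sqrt n$.

Both growth conditions are sharp, already for the identity matrix with moderate weights. Under Gaussian data, the limit law of GSLOPE is valid exactly when $p^3/n\to0$, and the rate cannot be improved even for the signs of the edges. Under $t$-distributed data, the limit law of the $t$-loss estimator (TSLOPE) is valid exactly when $p^4/n\to0$. The obstruction for TSLOPE is a drift in overall scale caused by the penalty, and its pattern still converges when $p^3/n\to0$.
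\end{abstract}

\section{Introduction}
For a centered Gaussian vector $X\in\R^p$, the zeros of the precision matrix $\Theta_0$ are the missing edges of the conditional independence graph. The graphical Lasso \cite{FHT} estimates this graph by adding an $\ell_1$ penalty to the negative log-likelihood. Graphical SLOPE uses the sorted $\ell_1$ norm of \cite{SLOPE} instead, so that it can also give several edges the same magnitude. The signs, ties and ordering of the fitted entries form the \emph{pattern} of the estimator. The method is called GSLOPE when the loss is Gaussian and TSLOPE when it comes from the multivariate $t$-distribution.

The main theorem of Hejn\'y, Bonaccolto, Kremer, Paterlini, Bogdan and Wallin \cite[Theorem~3.1]{H26} describes these estimators for fixed $p$. It states that $\hU_n=\sqrt n(\hT_n-\Theta_0)$ converges weakly to the minimizer $\hU$ of a penalized quadratic with Gaussian noise, and that the probability of each pattern converges. No rate is given, and the joint growth of $p$ and $n$ is left open. The question matters at modest sizes: with $p=25$ there are more than $300!$ patterns, so the accuracy of each single probability says little about the law of the pattern. We therefore work with the total variation distance $\TV$. A bound on $\TV(\hU_n,\hU)$ applies at once to the error, its pattern, the number of clusters and every other measurable function of the error.

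Our contribution has three parts.
First, we prove a finite-sample total variation bound for a general smooth loss, with leading term $p^2/\sqrt n$. For fixed $p$ it strengthens both conclusions of \cite{H26}. With moderate penalty bias, it keeps them valid as long as $p^4/n\to0$.

Second, we treat GSLOPE and TSLOPE under elliptical distributions, with conditions on the radius only. For GSLOPE the leading term drops to $p^{3/2}/\sqrt n$. For TSLOPE we obtain $p^2/\sqrt n$ for the global minimizer of the nonconvex objective, and $p^{3/2}/\sqrt n$ once the scale direction is removed.

Third, we prove matching lower bounds. They show that the fixed-dimensional limit law stops being valid at $n\asymp p^3$ for GSLOPE and at $n\asymp p^4$ for TSLOPE. In the range $p^3\ll n\ll p^4$, the two conclusions of \cite{H26} separate for TSLOPE: the pattern converges in total variation, while the error does not.

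Our hypotheses include smoothness of the data distribution, which \cite{H26} does not need. Some assumption of this kind is unavoidable, because for discrete data $\hU_n$ is discrete and cannot be close in total variation to an atomless limit.

\subsection{Organization of the paper}
Section~\ref{sec:related} compares the results with earlier work and credits the techniques we borrow. Section~\ref{sec:results} states the general bound (Theorem~\ref{thm:general}), the bounds for GSLOPE and TSLOPE (Theorems~\ref{thm:G} and~\ref{thm:T}) and the lower bounds (Theorem~\ref{thm:sharp}). Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{sec:appendix}.

\section{Related literature}\label{sec:related}
Limits of the form $\hU$ go back to Knight and Fu \cite{KF}. Pattern convergence for general losses and polyhedral penalties is due to Hejn\'y, Wallin and Bogdan \cite{HWB}, and \cite{H26} applies it to precision matrices. These papers are the closest to ours, and they keep the dimension fixed. In high dimensions, Ravikumar et al.\ \cite{RWRY} and Graczyk et al.\ \cite{GKNW} give conditions for recovering the true support or pattern with high probability. Their results can allow $p\gg n$, but they require irrepresentability and do not describe the law of the pattern when it is not concentrated at the truth.

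Quantitative distributional results are available for narrower classes of events. Bach \cite{Bach} uses Berry--Esseen bounds to approximate the probability of a given Lasso sign pattern. Shao and Zhang \cite{SZ} treat smooth M-estimators over convex sets. Choudhury and Das \cite{CD} study the nonzero part of the Lasso in generalized linear models under selection consistency, and Louart \cite{Louart} studies linear functionals under a quadratic penalty. The growth condition $d^2/n\to0$ for $d$ unpenalized parameters is classical \cite{Portnoy}. Our device of studying the estimator together with its subgradient is in the spirit of Zhou's estimator augmentation \cite{Zhou}.

The threshold $n\asymp p^3$ is known for the Gaussian approximation of a Wishart matrix \cite{JL,BDER,RR}, with non-Gaussian extensions in \cite{BG,Mik}. It does not transfer directly to a penalized inverse. The Taylor remainder of the inverse is not negligible in total variation a priori, and thresholding could erase the signal that separates the two laws. Our lower bound for patterns uses the signed triangles of Bubeck et al.\ \cite{BDER} and an expansion of the Wishart density as in \cite{RR}.

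Finally, we use Stein kernels \cite{LNP,CFP}, which were applied to Wishart-type sums in \cite{Mik}. The passage from a Stein identity to total variation (Lemma~\ref{lem:stein}) is only a tool here, and we prove it for completeness. Its proof adapts the obstacle-problem method of Ouyang, Spector and Stockdale \cite{OSS}; see \cite{GM} for Gaussian Riesz transforms. Combining a weak-type bound with positivity of a density is an idea found in \cite{DPR}. For the $t$-loss we use the homogeneous form of the likelihood and its geodesic convexity \cite{KT,DPS}.

\section{Theoretical results}\label{sec:results}
\subsection{Precision estimation by SLOPE in growing dimension}
Let $n\ge p\ge2$, $m=p(p-1)/2$ and $d=p(p+1)/2$. The dimension, the distribution and the penalty may all depend on $n$. Given i.i.d.\ copies $X^{(1)},\dots,X^{(n)}$ of $X\in\R^p$, consider a measurable minimizer
\begin{equation}\label{eq:est}
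\hT_n\in\argmin_{\Theta\in\Sym_+(p)}\big\{L_n(\Theta)+n^{-1/2}\Pen(\Theta)\big\},\qquad L_n(\Theta)=\frac1n\sum_{i=1}^n\ell(X^{(i)},\Theta).
\end{equation}
Here $\Pen(\Theta)=J(\vec_+\Theta)$, the vector $\vec_+\Theta\in\R^m$ lists the entries below the diagonal, and
\[
J(w)=\sum_{j=1}^m\lambda_j|w|_{(j)},\qquad \lambda_1\ge\dots\ge\lambda_m\ge0,\qquad |w|_{(1)}\ge\dots\ge|w|_{(m)}.
\]
Equal weights give the graphical Lasso. The pattern $\patt(\Theta)$ records the sign of each entry of $\vec_+\Theta$ and the rank of its modulus among the distinct nonzero moduli.

The target $\Theta_0$ satisfies $\E\nabla\ell(X,\Theta_0)=0$. Let $C=\E\nabla^2\ell(X,\Theta_0)$ be positive definite on $\Sym(p)$, and let $C_\triangle$ be the covariance of $\nabla\ell(X,\Theta_0)$. We identify $\Sym(p)$ with $\R^d$ through a basis that is orthonormal for
\[
|U|^2=\vec(U)^TC\vec(U),
\]
and take gradients and subgradients in these coordinates. Then $C$ becomes $I_d$, and $C_\triangle$ becomes a matrix $Q$. The limit found in \cite{H26} is
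\begin{equation}\label{eq:limit}
\hU=\argmin_U\Big\{\tfrac12|U|^2-\langle W,U\rangle+\Pen'(\Theta_0;U)\Big\},\qquad W\sim\mathcal N_d(0,Q).
\end{equation}
Let $\tU_n$ solve the same problem with the directional derivative $\Pen'(\Theta_0;U)$ replaced by
\[
f_n(U)=\sqrt n\,\{\Pen(\Theta_0+U/\sqrt n)-\Pen(\Theta_0)\}.
\]

Let $\Delta$ be the smallest gap between distinct elements of $\{0\}\cup\{|(\Theta_0)_{ij}|:i>j\}$, with $\Delta=\infty$ for diagonal $\Theta_0$. On the open set
\[
\mathcal O_n=\{U:\|\vec_+U\|_\infty<\sqrt n\Delta/2\},
\]
no cluster of $\Theta_0$ crosses another cluster or zero, so $f_n=\Pen'(\Theta_0;\cdot)$ there. By strict convexity, $\tU_n=\hU$ whenever either lies in $\mathcal O_n$. Hence
\begin{equation}\label{eq:gap}
\TV\big(\patt(\hU_n),\patt(\hU)\big)\le\TV(\hU_n,\hU)\le\TV(\hU_n,\tU_n)+\delta_n,\qquad \delta_n=\PP(\tU_n\notin\mathcal O_n).
\end{equation}
We state our bounds for $\tU_n$, since they then require no separation of the clusters.

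Fix $\kappa\ge1$ and put $\rho=1/(16\kappa)$, $\mathcal B=\{V:|V|\le\rho\}$ and $W_n=-\sqrt n\nabla L_n(\Theta_0)$. We write $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map, and $\|\xi\|_{L^k}=(\E|\xi|^k)^{1/k}$. The conditions are as follows.
\begin{enumerate}[label=(\roman*)]
\item $X$ has a density and takes values in an open set $\mathcal X$. Moreover $\Theta_0+\mathcal B\subset\Sym_+(p)$, and $\ell$ is $C^3$ on a neighborhood of $\mathcal X\times(\Theta_0+\mathcal B)$.
\item There is a Borel map $\psi:\mathcal X\to\R^{p\times d}$ such that
\[
-\E[\nabla\ell(X,\Theta_0)\varphi(X)]=\E[\psi(X)^T\nabla_x\varphi(X)]
\]
for every bounded, locally Lipschitz $\varphi$ with $\E|\psi(X)^T\nabla_x\varphi(X)|<\infty$.
\item $\kappa^{-1}I_d\preceq Q\preceq\kappa I_d$ and $\E|W_n|^4\le\kappa d^2$.
\item The $d\times d$ matrices
\[
H_n(V)=\nabla^2L_n(\Theta_0+V),\qquad \Gamma_n(V)=-\frac1n\sum_{i=1}^nD_x\nabla\ell(X^{(i)},\Theta_0+V)\,\psi(X^{(i)})
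\]
satisfy $\E\|H_n(0)-I_d\|_\op^2\le\kappa d/n$ and $\E\|\Gamma_n(0)-Q\|_F^2\le\kappa d^2/n$.
\item $H_n$ and $\Gamma_n$ are $\Lambda_n$-Lipschitz on $\mathcal B$ in operator norm, with $\|(\Lambda_n-\kappa)_+\|_{L^4}\le\kappa d/\sqrt n$.
\end{enumerate}

\begin{theorem}\label{thm:general}
Assume (i)--(v), and let $b=\min\{|Z|:Z\in\partial\Pen(\Theta_0)\}$. There is a constant $c$, depending only on $\kappa$, such that
\[
\TV(\hU_n,\tU_n)\le c\,\frac{p^2+b^2}{\sqrt n}+\PP\big(|\hT_n-\Theta_0|\ge\rho\big).
\]
If $\ell$ is convex in $\Theta$, the last term can be omitted. The same statements hold for every finite convex penalty on $\Sym(p)$.
\end{theorem}

\begin{remark}
Condition (ii) is an integration by parts formula. It holds for every centered, square integrable score if $X$ satisfies a Poincar\'e inequality on $\mathcal X=\R^p$, by the Riesz representation argument of \cite{CFP}. Applying it to truncations of the score gives $\E\Gamma_n(0)=Q$, so (iv) concerns centered sample means.

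For a fixed model, (iii)--(v) hold with a large $\kappa$ under fourth-moment conditions. It suffices that $Q\succ0$ and that the score, the summands of $H_n(0)$ and $\Gamma_n(0)$, and the local Lipschitz constants of these summands have finite fourth moments. The last term in the theorem then tends to zero by consistency, and $\delta_n$ is exponentially small.
\end{remark}

\subsection{The Gaussian loss (GSLOPE)}
From now on $X=\Theta_0^{-1/2}uR$ is elliptical: $u$ is uniform on $\mathbb S^{p-1}$ and independent of $R>0$. Each loss has an associated increasing function $\phi$ of the radius. We assume that $\E\phi=p$, which is the consistency condition of \cite{H26}, and that $\phi$ has a density $h$ that is positive on an open interval and zero elsewhere. Its variance and Stein kernel are
\[
\sigma^2=\Var(\phi),\qquad \tau(t)=\frac1{h(t)}\int_t^\infty(y-p)h(y)\,dy,
\]
and $\E\tau(\phi)=\sigma^2$. If $\Theta_0$ has $s$ nonzero entries below the diagonal, we measure the penalty bias by
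\[
B=\|\Theta_0\|_\op\Big(\sum_{j=1}^s\lambda_j^2\Big)^{1/2}.
\]
For the Gaussian loss $\ell(x,\Theta)=-\frac12\log\det\Theta+\frac12x^T\Theta x$ we take $\phi=R^2$.

\begin{theorem}\label{thm:G}
Assume $\E R^8\le\kappa p^4$, $\sigma^2\ge p/\kappa$ and $\E\tau(\phi)^2\le\kappa\sigma^4$. Then, for all $\Theta_0$ and all weights, GSLOPE satisfies
\[
\TV(\hU_n,\tU_n)\le c\,\frac{p^{3/2}+B^2}{\sqrt n},\qquad \delta_n\le c\,\frac{\|\Theta_0\|_\op(\sqrt p+B)}{\Delta\sqrt n},
\]
where $c$ depends only on $\kappa$.
\end{theorem}

\begin{example}
For Gaussian data, $\tau(t)=2t$ and $\sigma^2=2p$, so $\kappa$ is an absolute constant. For $t_\nu$ data rescaled so that $\E R^2=p$, we have $\tau(t)=2t(t+\nu-2)/(\nu-2)$ and $\sigma^2\ge2p^2/(\nu-2)$. The conditions then hold uniformly in $p$ for each $\nu>8$.

Suppose that $\|\Theta_0\|_\op$ and $1/\Delta$ are bounded, and take a fixed multiple of the normalized Benjamini--Hochberg weights of \cite{H26}. Then $B^2=O(s\log p)$. Both conclusions of \cite{H26} therefore hold in total variation when $p^3/n\to0$ and $s=O(p^{3/2}/\log p)$. This includes all graphs of bounded degree.
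\end{example}

\subsection{The loss induced by the $t$-distribution (TSLOPE)}
Fix $\nu>0$, write $\nu_p=\nu+p$, and consider
\[
\ell(x,\Theta)=-\tfrac12\log\det\Theta+\tfrac{\nu_p}2\log(\nu+x^T\Theta x),\qquad \beta=\frac{\nu}{\nu+R^2},\qquad \phi=\nu_p(1-\beta).
\]
The function $L_n$ is coercive if every subspace of dimension $k<p$ contains less than a fraction $(\nu+k)/\nu_p$ of the sample \cite{KT,DPS}. This holds almost surely for $n\ge p$, so a global minimizer \eqref{eq:est} exists. Let
\[
U^\circ=U-p^{-1}\tr(\Theta_0^{-1}U)\,\Theta_0
\]
denote the error with its scale component removed.

\begin{theorem}\label{thm:T}
Assume $\sigma^2\ge1/\kappa$ and $\tau(\phi)\le\kappa\phi\beta$, and put $B_t=B+\Pen(\Theta_0)$. Then, for all $\Theta_0$ and all weights, TSLOPE satisfies
\begin{gather}
\TV(\hU_n,\tU_n)\le c\,\frac{p^2+B_t^2}{\sqrt n},\qquad \delta_n\le c\,\frac{\|\Theta_0\|_\op(\sqrt p+B_t)}{\Delta\sqrt n},\label{eq:Tfull}\\
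\TV(\hU_n^\circ,\hU^\circ)\le c\,\frac{(\sqrt p+B_t)(p+B_t+\|\Theta_0\|_\op/\Delta)}{\sqrt n},\label{eq:Tshape}
\end{gather}
where $c$ depends only on $\kappa$ and $\nu$. The bound \eqref{eq:Tshape} also holds for the total variation distance between $\patt(\hT_n)$ and $\lim_{\varepsilon\downarrow0}\patt(\Theta_0+\varepsilon\hU)$.
\end{theorem}

\begin{example}\label{ex:t}
For $t_\nu$ data, $\beta\sim\mathrm{Beta}(\nu/2,p/2)$. Hence $\tau(\phi)=2\phi\beta$ and $\sigma^2=2p\nu/(\nu_p+2)$. The conditions hold uniformly in $p$ for every $\nu>0$, including the Cauchy case.
\end{example}

\subsection{Sharpness of the growth conditions}
The lower bounds hold at $\Theta_0=I_p$, where $B=B_t=0$ and $\tU_n=\hU$. They are therefore not caused by shrinkage of true edges or by poorly separated clusters. Let $\bar\lambda=m^{-1}\sum_j\lambda_j$; this is the penalty strength $\alpha$ in the simulations of \cite{H26}.

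\begin{theorem}\label{thm:sharp}
Let $\Theta_0=I_p$ and $\bar\lambda\le1/3$.
\begin{enumerate}[label=(\alph*)]
\item For GSLOPE with Gaussian data, there are absolute constants $c_0,C_0,p_0>0$ such that, for $p\ge p_0$ and $n\ge C_0p^3$,
\[
\TV\big(\patt(\hU_n),\patt(\hU)\big)\ge\TV\big(\sign(\vec_+\hU_n),\sign(\vec_+\hU)\big)\ge c_0\sqrt{p^3/n}.
\]
\item For GSLOPE with Gaussian data and $p/n\to0$, we have $\TV(\hU_n,\hU)\to0$ if and only if $p^3/n\to0$.
\item For TSLOPE with $t_\nu$ data, $\liminf\bar\lambda>0$ and $p/n\to0$, we have $\TV(\hU_n,\hU)\to0$ if and only if $p^4/n\to0$. Nevertheless, $\TV(\patt(\hU_n),\patt(\hU))\to0$ whenever $p^3/n\to0$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:G} up to a constant. In particular, pattern convergence fails along $n=\lceil C_0p^3\rceil$. Since \eqref{eq:Tfull} is deduced from Theorem~\ref{thm:general}, part (c) shows that the power $p^2$ in that theorem cannot be lowered.

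The mechanism behind (c) is as follows. The curvature of the $t$-risk along $a\mapsto(1+a)\Theta_0$ stays bounded as $p$ grows, while that of the Gaussian risk is $p/2$. The penalty paid on the noise entries has order $p^2/n$, and it moves the scale of TSLOPE by the same order. This drift reaches the standard error $n^{-1/2}$ when $n\asymp p^4$.

\section{Conclusion}\label{sec:conclusion}
The quadratic limit of \cite{H26} describes the full law of graphical SLOPE in growing dimension, and we have located the point at which it stops doing so. That point depends on the loss: it is $n\asymp p^3$ for GSLOPE and $n\asymp p^4$ for TSLOPE.

We have not shown that the terms involving $B$ and $B_t$ are optimal, nor that $p^3/n\to0$ is necessary for the pattern of TSLOPE. Theorem~\ref{thm:G} does not cover $t_\nu$ data with $4<\nu\le8$. The lower bounds concern weights of moderate size. With weights large enough to select very few edges, the pattern may converge under much weaker growth conditions.

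\section{Appendix}\label{sec:appendix}
The constant $c$ may change from line to line. It depends only on $\kappa$, on $\nu$ and on the order of the moment under consideration. The proximal map of a convex function $f$ is
\[
\Pi(w)=\argmin_U\{\tfrac12|U-w|^2+f(U)\}.
\]
It is $1$-Lipschitz, and $U=\Pi(w)$ if and only if $w-U\in\partial f(U)$.

\subsection{From a Stein Identity to Total Variation}

\begin{lemma}\label{lem:stein}
Let $Q\succ0$. Let $Y,e$ be integrable random vectors in $\R^d$ and $T$ a square integrable random matrix such that
\begin{equation}\label{eq:stein}
\E\langle Y-e,g(Y)\rangle=\E\tr(Dg(Y)\,T)
\end{equation}
for all bounded $C^1$ maps $g:\R^d\to\R^d$ with bounded derivative. Then
\[
\TV(Y,\mathcal N(0,Q))\le2\,\E|Q^{-1/2}e|+17S,\qquad S^2=\E\|Q^{-1/2}TQ^{-1/2}-I\|_F^2.
\]
\end{lemma}

\begin{proof}
A linear change of variables reduces the claim to $Q=I$. Let $\gamma=\mathcal N(0,I)$, let $\|\cdot\|_k$ denote the norm of $L^k(\gamma)$, and let $P_t$ be the Ornstein--Uhlenbeck semigroup. Its generator is $-\mathsf N$, where $\mathsf N=\sum_i\partial_i^*\partial_i$ and $\partial_i^*=y_i-\partial_i$.

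For $h\in C_c^\infty$, put $\varphi_h=\int_0^\infty(P_th-\int h\,d\gamma)\,dt$. Mehler's formula gives
\[
\mathsf N\varphi_h=h-\int h\,d\gamma,\qquad |\nabla\varphi_h|\le\sqrt{\pi/2}\,\|h\|_\infty,\qquad \nabla^2\varphi_h=(\mathsf N+2)^{-1}\nabla^2h.
\]
On Hermite polynomials of degree $k\ge1$, the map $h\mapsto\nabla^2\varphi_h$ multiplies squared norms by $(k-1)/k$. Its adjoint $\mathcal K$, which sends matrix fields to functions, is thus a contraction in $L^2(\gamma)$.

\textbf{Step 1:} (Weak-type bound). We show that, for $F\in L^2(\gamma;\R^{d\times d})$ and $t>0$,
\begin{equation}\label{eq:weak}
\gamma(|\mathcal KF|>t)\le2\|F\|_1/t.
\end{equation}
Let $v$ minimize the coercive convex functional
\[
\int\big(\tfrac12|\nabla v|^2+|v|^2+t|v|-\langle F,v\rangle\big)\,d\gamma
\]
over $W^{1,2}(\gamma;\R^{d\times d})$. The optimality condition is $F=(\mathsf N+2)v+w$, with $|w|\le t$ and $\langle w,v\rangle=t|v|$. Elliptic regularity gives $v\in W^{2,2}_{\rm loc}$. Hence $\nabla v$ and $\nabla^2v$ vanish almost everywhere outside $\Omega=\{v\ne0\}$. Since $\mathcal K(\mathsf N+2)v=\sum_{i,j}\partial_i^*\partial_j^*v_{ij}$, we obtain $w=F$ and $\mathcal Kw=\mathcal KF$ almost everywhere outside $\Omega$.

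Test the optimality condition with $v/\sqrt{|v|^2+\eta}$. The map $z\mapsto z/\sqrt{|z|^2+\eta}$ has a positive semidefinite Jacobian, so $(\mathsf N+2)v$ contributes a nonnegative amount. Letting $\eta\downarrow0$ gives $t\gamma(\Omega)\le\int_\Omega|F|\,d\gamma$. Consequently $\|w\|_1\le\|F\|_1$ and $\|w\|_2^2\le t\|F\|_1$. Now \eqref{eq:weak} follows from
\[
\gamma(|\mathcal KF|>t)\le\gamma(\Omega)+\|w\|_2^2/t^2.
\]

\textbf{Step 2:} (Reduction to a bounded density). Let $\chi_k=\chi(\cdot/k)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi(0)=1$. Apply \eqref{eq:stein} to $\chi_kg$. This shows that \eqref{eq:stein} holds under the probability proportional to $\chi_k(Y)\,d\PP$, with the same $T$ and with $e$ replaced by $e+T^T\nabla\chi_k(Y)/\chi_k(Y)$. Both sides of the claimed inequality converge as $k\to\infty$, so we may assume that $Y$ is bounded.

For $0<a<1$ and an independent $G\sim\gamma$, the vector $aY+\sqrt{1-a^2}\,G$ satisfies \eqref{eq:stein} with $ae$ and $I+a^2(T-I)$. Its density with respect to $\gamma$ is bounded. Total variation is lower semicontinuous under weak convergence, so letting $a\uparrow1$ shows that we may assume that $Y$ itself has a bounded density $f$ with respect to $\gamma$.

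\textbf{Step 3:} (Conclusion). Put $F(y)=f(y)\,\E[T-I\mid Y=y]$, which lies in $L^2(\gamma)$. Taking $g=\nabla\varphi_h$ in \eqref{eq:stein} gives
\[
\int h\,(f-1-\mathcal KF)\,d\gamma=\E\langle e,\nabla\varphi_h(Y)\rangle.
\]
Hence $\|f-1-\mathcal KF\|_1\le\sqrt{\pi/2}\,\E|e|$.

Let $D=\int(1-f)_+\,d\gamma=\int(f-1)_+\,d\gamma$ be the distance to be bounded. Split $F$ into $F_1=F\,\mathbb I\{f\le2\}$ and $F_2=F-F_1$. Then $\|F_1\|_2\le\sqrt2S$. Also $\PP(f(Y)>2)\le2D$, so $\|F_2\|_1\le S\sqrt{2D}$. By \eqref{eq:weak} and $\min(1,x)\le x^{2/3}$,
\[
\int\min(1,|\mathcal KF_2|)\,d\gamma\le\int_0^1(2\|F_2\|_1/t)^{2/3}\,dt\le6S^{2/3}D^{1/3}\le D/3+9.8S.
\]
Since $(1-f)_+\le1$, we conclude that $D\le\sqrt{\pi/2}\,\E|e|+\sqrt2S+D/3+9.8S$.
\end{proof}

\subsection{Proofs for a General Loss}\label{app:general}
Let $\Pi$ be the proximal map of $f_n$, so that $\tU_n=\Pi(W)$. Every $Z\in\partial\Pen(\Theta_0)=\partial f_n(0)$ has $\Pi(Z)=0$. Hence $|\Pi(w)|\le|w|+b$. For $U\in\sqrt n\mathcal B$, define
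\[
\mathcal R(U)=U-\sqrt n\{\nabla L_n(\Theta_0+U/\sqrt n)-\nabla L_n(\Theta_0)\},\qquad M=\sup_{V\in\mathcal B}\|H_n(V)-I\|_\op.
\]
Then $\mathcal R(0)=0$ and $D\mathcal R(U)=I-H_n(U/\sqrt n)$. Thus $\mathcal R$ is $M$-Lipschitz, and
\begin{gather}
|\mathcal R(U)|\le\|H_n(0)-I\|_\op|U|+\Lambda_n|U|^2/\sqrt n,\label{eq:R}\\
\PP(M>1/4)\le\PP(\|H_n(0)-I\|_\op>1/8)+\PP(\Lambda_n>2\kappa).\label{eq:M}
\end{gather}
The next lemma writes the estimator exactly as $\Pi(Y)$, where $Y$ satisfies a Stein identity. Only first derivatives of $Y$ appear, so the nonsmoothness of the penalty causes no difficulty.

\begin{lemma}\label{lem:Y}
Under (i)--(v), there are random vectors $Y,U$, a random variable $\chi\in[0,1]$ and a random matrix $T$ with the following properties, where $V=U/\sqrt n$.
\begin{enumerate}[label=(\alph*)]
\item $U$ is the projection of $\Pi(Y)$ onto $\sqrt n\mathcal B$, $Y=W_n+\chi\mathcal R(U)$, and $|U|\le2(|W_n|+b)$.
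\item On the event $\mathcal E=\{M\le1/4,\ |\hT_n-\Theta_0|<\rho\}$, we have $\hU_n=U=\Pi(Y)$.
\item Identity \eqref{eq:stein} holds with $e=\chi\mathcal R(U)$, and
\[
\|T-Q\|_F\le c\big\{\|\Gamma_n(0)-Q\|_F+\|\Gamma_n(V)-\Gamma_n(0)\|_F+\|H_n(V)-I\|_F+\Lambda_n|V|\big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi=\min\{1,(2-4M)_+\}$ and let $\pi$ be the projection onto $\sqrt n\mathcal B$. The map $y\mapsto W_n+\chi\mathcal R(\pi\Pi(y))$ is a contraction with constant $1/2$. Let $Y$ be its fixed point and $U=\pi\Pi(Y)$. Then $|U|\le|Y|+b\le|W_n|+|U|/2+b$, which proves (a).

On $\mathcal E$ we have $\chi=1$, and the first-order condition for \eqref{eq:est} reads
\[
W_n+\mathcal R(\hU_n)-\hU_n\in\partial f_n(\hU_n).
\]
So $W_n+\mathcal R(\hU_n)$ is the fixed point, which proves (b).

By (i), $M$ is a locally Lipschitz function of the sample. So are $\chi$, $Y$ and $U$, because the contraction constant is uniform. They are therefore differentiable at almost every sample. For such a function $\xi$, write
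\[
\mathcal D\xi=n^{-1/2}\sum_iD_{x_i}\xi\;\psi(X^{(i)}),
\]
and set $T=\mathcal DY$. Differentiating the fixed point equation gives
\begin{equation}\label{eq:DY}
T=\Gamma_n(0)+\mathcal R(U)\,\mathcal D\chi+\chi\{\Gamma_n(V)-\Gamma_n(0)\}+\chi\{I-H_n(V)\}\,\mathcal DU.
\end{equation}

For fixed $V'\in\mathcal B$ and $w\in\R^d$, the derivative of $H_n(V')$ in the direction $(\psi(X^{(i)})w/\sqrt n)_{i\le n}$ equals $-n^{-1/2}D_{V'}(\Gamma_n(V')w)$. Hence $|\mathcal D\chi|\le4\Lambda_n/\sqrt n$. Moreover $\mathcal D\chi=0$ when $M>1/2$. It follows that $\|\mathcal R(U)\mathcal D\chi\|_F\le2\Lambda_n|V|$.

Since $\pi\Pi$ is $1$-Lipschitz, $|(\mathcal DU)w|\le|Tw|$ for all $w$. So $\mathcal DU=PT$ for some matrix $P$ with $\|P\|_\op\le1$. The matrix $K=\chi\{I-H_n(V)\}P$ has operator norm at most $1/2$, and \eqref{eq:DY} becomes
\[
(I-K)(T-Q)=\Gamma_n(0)-Q+\mathcal R(U)\,\mathcal D\chi+\chi\{\Gamma_n(V)-\Gamma_n(0)\}+KQ.
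\]
This gives the bound in (c). By (iv) and (v), $T$ is square integrable.

Finally, apply (ii) to $x_i\mapsto g_k(Y)$, conditionally on the other observations. Taking the $k$th coordinate and summing over $i$ and $k$ gives $\E\langle W_n,g(Y)\rangle=\E\tr(Dg(Y)T)$, which is \eqref{eq:stein}.

To check the integrability required in (ii), repeat \eqref{eq:DY} for a single index $i$. It bounds $D_{x_i}Y\,\psi(X^{(i)})$ by a deterministic multiple of the value at $0$ plus the Lipschitz constant of the $i$th summand of $\Gamma_n$. This seminorm is integrable for the sum by (iv) and (v). By independence and Fubini's theorem, it is integrable for each summand.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume $\epsilon=(d+b^2)/\sqrt n\le1$. Then $\|\Lambda_n\|_{L^4}\le2\kappa$, and Lemma~\ref{lem:Y}(a) gives $\|U\|_{L^4}\le c(\sqrt d+b)$. By \eqref{eq:R} and H\"older's inequality, $\E|e|\le c\epsilon$. Using $\|\cdot\|_F\le\sqrt d\,\|\cdot\|_\op$ in Lemma~\ref{lem:Y}(c), we get
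\[
\|T-Q\|_F\le c\big\{\|\Gamma_n(0)-Q\|_F+\sqrt d\,\|H_n(0)-I\|_\op+\sqrt{d/n}\,\Lambda_n|U|\big\}.
\]
The right side has $L^2$ norm at most $c\epsilon$. Lemma~\ref{lem:stein} now yields $\TV(Y,W)\le c\epsilon$. By Lemma~\ref{lem:Y}(b),
\[
\TV(\hU_n,\Pi(W))\le\TV(Y,W)+\PP(\mathcal E^c),
\]
and \eqref{eq:M} gives $\PP(M>1/4)\le c\epsilon$. This proves the bound.

If $M\le1/4$ and $2(|W_n|+b)<\rho\sqrt n$, then $U=\Pi(Y)$, and $\Theta_0+V$ is a stationary point near which the objective is strictly convex. For a convex loss it is the unique minimizer. The complementary event has probability at most $c\epsilon$, so the last term can be omitted. Only convexity of the penalty has been used.
\end{proof}

\subsection{Auxiliary Results for Elliptical Data}
We \emph{whiten} by the substitutions $X\mapsto\Theta_0^{1/2}X$ and $\Theta\mapsto\Theta_0^{-1/2}\Theta\Theta_0^{-1/2}$. Both losses change by constants, the data become $uR$ and the target becomes $I_p$. We keep the name $f_n$ for the transformed penalty, while $\Pen(\Theta_0)$, $\|\Theta_0\|_\op$ and $B$ keep their original values. In these coordinates $V=a(V)I+V^\circ$, with $a(V)=\tr V/p$.

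For either loss,
\begin{equation}\label{eq:score}
-D_\Theta\ell(X,I)[H]=\tfrac12a(H)(p-\phi)-\tfrac12\phi\,u^TH^\circ u.
\end{equation}
In the polar coordinates $(\phi,u)$, let $\psi(x)H$ be the vector field with components
\begin{equation}\label{eq:field}
\dot\phi=-\tfrac12a(H)\tau(\phi),\qquad \dot u=-\frac{\phi}{2p}(I-uu^T)H^\circ u.
\end{equation}
Then (ii) holds. For the radial part, Fubini's theorem gives $\E[(\phi-p)\varphi]=\E[\tau(\phi)\partial_\phi\varphi]$. For the angular part, $u^TH^\circ u$ is an eigenfunction of the spherical Laplacian with eigenvalue $-2p$, and its spherical gradient is $2(I-uu^T)H^\circ u$. Green's formula on the sphere gives the identity. We also use the standard moment formula
\begin{equation}\label{eq:sphere}
\E(u^TV^\circ u)^2=\frac{2\|V^\circ\|_F^2}{p(p+2)}.
\end{equation}

The improvement from $p^2$ to $p^{3/2}$ rests on the fact that $\tU_n$ has a much smaller operator norm than Frobenius norm. The next two lemmas derive this from the approximate evenness of $f_n$.

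\begin{lemma}\label{lem:even}
In whitened coordinates, at almost every $U$, the Frobenius gradient $Z$ of $U\mapsto f_n(U)-f_n(-U)$ satisfies $\|Z\|_F\le2B$ and $|\tr Z|\le2\Pen(\Theta_0)$. Some Frobenius subgradient of $f_n$ at $0$ satisfies the same bounds.
\end{lemma}

\begin{proof}
Before whitening, the function equals $J(w+\theta)-J(w-\theta)$, with $w=\vec_+U$ and $\theta=\sqrt n\vec_+\Theta_0$. For almost every $w$, each of the vectors $w\pm\theta$ has nonzero entries with distinct moduli. Each gradient $\nabla J(w\pm\theta)$ is then a signed permutation of $\lambda$.

Put $L^2=\sum_{j\le s}\lambda_j^2$. On the support of $\theta$, the difference of the two gradients has norm at most $2L$. Off the support, the two vectors $w\pm\theta$ agree. The coordinate with the $k$th largest modulus there has rank between $k$ and $k+s$ in both. The squared norm of the difference off the support is therefore at most
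\[
\sum_{k\le m-s}(\lambda_k-\lambda_{k+s})^2\le\sum_{k\le m-s}(\lambda_k^2-\lambda_{k+s}^2)\le L^2.
\]
The matrix gradient $Z'$ thus has $\|Z'\|_F\le\sqrt{5/2}\,L$. Gradients of $J$ lie in $\partial J(0)$, so $|\tr(Z'\Theta_0)|\le2\Pen(\Theta_0)$. Whitening gives $Z=\Theta_0^{1/2}Z'\Theta_0^{1/2}$, and the bounds follow. For the last claim, assign $\pm\lambda_1,\dots,\pm\lambda_s$ to the support of $\theta$ according to signs and ranks, and zero to the other entries.
\end{proof}

\begin{lemma}\label{lem:prox}
Equip $\Sym(p)$ with a Euclidean norm such that $\|V\|_\op\le c|V|$. Let $\Pi$ be the proximal map of a convex $f$ for which $V\mapsto f(V)-f(-V)$ is $L$-Lipschitz. If $W$ is centered Gaussian with covariance at most $cI$, then, for each fixed $k$,
\[
|\E\Pi(W)|\le L/2,\qquad \big\|\,\|\Pi(W)-\E\Pi(W)\|_\op\big\|_{L^k}\le c\sqrt p.
\]
\end{lemma}

\begin{proof}
The points $A=\Pi(w)$ and $A'=-\Pi(-w)$ are the proximal points of $w$ for $f$ and for $f(-\,\cdot)$. Adding the two strong convexity inequalities gives $|A-A'|^2\le L|A-A'|$. The first claim follows by the symmetry of $W$.

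For each unit vector $x$, the map $w\mapsto x^T\Pi(w)x$ is $c$-Lipschitz. Gaussian concentration and a union bound over a $1/4$-net of $\mathbb S^{p-1}$ with at most $9^p$ points give the second claim.
\end{proof}

\subsection{Proofs for the Gaussian Loss}\label{app:G}
\begin{proof}[Proof of Theorem~\ref{thm:G}]
We whiten, and in this proof we use the Frobenius inner product. Let $S_n=n^{-1}\sum_iX^{(i)}X^{(i)T}$ and $G_n=\sqrt n(I-S_n)$. Let $Q$ now denote the covariance operator of $G_n$, and let $G\sim\mathcal N(0,Q)$. Then $\tU_n=\Pi(G)$, where $\Pi$ is the proximal map of $2f_n$.

By \eqref{eq:sphere}, $Q$ has eigenvalue $q=2\E\phi^2/(p(p+2))\in[1,c]$ on traceless matrices. On multiples of $I$ it has eigenvalue $\sigma^2/p\in[1/\kappa,cp]$.

\textbf{Step 1:} (The score). Let $P_u$ be the orthogonal projection onto $\{uw^T+wu^T:w\perp u\}$, which has rank $p-1$. Differentiating $I-\phi uu^T$ along twice the field \eqref{eq:field} gives the linear map
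\[
\Gamma:\ H\mapsto a(H)\tau(\phi)\,uu^T+(\phi^2/p)\,P_uH.
\]
By (ii), $G_n$ satisfies \eqref{eq:stein} with $e=0$ and with $T$ the average of $n$ independent copies of $\Gamma$. We have $\E\Gamma=Q$, since $\E P_uH=2H^\circ/(p+2)$. Also $\|Q^{-1/2}(uu^T)\|_F^2\le1+\sigma^{-2}$, so
\[
\E\|Q^{-1/2}\Gamma Q^{-1/2}\|_F^2\le\frac{\E\tau(\phi)^2}{\sigma^2}(1+\sigma^{-2})+\frac{\E\phi^4}{p}\le cp^3.
\]
Lemma~\ref{lem:stein} gives $\TV(G_n,G)\le c\sqrt{p^3/n}$.

\textbf{Step 2:} (An exact representation). The objective is strictly convex. Its optimality condition is
\begin{equation}\label{eq:KKT}
\hU_n=\Pi\big(G_n+r(\hU_n)\big),\qquad r(t)=\frac{t^2}{\sqrt n+t},
\end{equation}
where scalar functions act on eigenvalues. Let $\bar r$ equal $r$ on $[-\sqrt n/8,\sqrt n/8]$, and continue it linearly to a $C^1$ function on $\R$. Then
\[
|\bar r'(t)|\le\min(1/2,\,3|t|/\sqrt n),\qquad |\bar r(t)|\le2t^2/\sqrt n.
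\]
If $A$ has eigenvalues $\alpha_i$, the derivative $D\bar r(A)$ is self-adjoint. Its eigenvalues are the divided differences of $\bar r$ at $(\alpha_i,\alpha_j)$ for $i\le j$. Hence
\begin{equation}\label{eq:Dr}
\|D\bar r(A)\|_\op\le\min\Big(\frac12,\frac{3\|A\|_\op}{\sqrt n}\Big),\qquad \|D\bar r(A)\|_F\le3\sqrt{p/n}\,\|A\|_F.
\end{equation}
So $\Phi(y)=y-\bar r(\Pi(y))$ is a bi-Lipschitz bijection of $\Sym(p)$. Put $Y_n=\Phi^{-1}(G_n)$. If $\|\Pi(Y_n)\|_\op\le\sqrt n/8$, then $\Pi(Y_n)$ solves \eqref{eq:KKT} and equals $\hU_n$. With $A=\Pi(G)$, it follows that
\begin{equation}\label{eq:chain}
\begin{aligned}
\TV(\hU_n,\tU_n)&\le2\TV(Y_n,G)+\PP(\|A\|_\op>\sqrt n/8),\\
\TV(Y_n,G)&=\TV(G_n,\Phi(G))\le\TV(G_n,G)+\TV(\Phi(G),G).
\end{aligned}
\end{equation}

\textbf{Step 3:} (Moments of $A$). We have $\|\Pi(G)-\Pi(G^\circ)\|_F\le\sqrt p\,|a(G)|$ and $\Var a(G)=\sigma^2/p^2\le c$. Apply Lemmas~\ref{lem:even} and~\ref{lem:prox} to $G^\circ$. They give a decomposition $A=A_1+A_2$, where $A_1=\Pi(G^\circ)-\E\Pi(G^\circ)$ and
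\[
\E\|A_1\|_\op^2\le cp,\qquad \E\|A_2\|_F^2\le c(p+B^2).
\]
The triangle inequality for the Schatten $4$-norm gives $\|A^2\|_F^{1/2}\le p^{1/4}\|A_1\|_\op+\|A_2\|_F$. Therefore
\[
\E\|A^2\|_F\le c(p^{3/2}+B^2),\qquad \E\|A\|_F^2\le c(p^2+B^2),\qquad \E\|A\|_\op\le c(\sqrt p+B).
\]
Markov's inequality and the last bound control the probability in \eqref{eq:chain}. They also give the bound on $\delta_n$, since the entries before whitening are at most $\|\Theta_0\|_\op\|A\|_\op$ in modulus.

\textbf{Step 4:} (The nonlinear term). By Gaussian integration by parts, $\Phi(G)$ satisfies \eqref{eq:stein} with $e=-\bar r(A)$ and $T=D\Phi(G)Q$. Only one eigenvalue of $Q$ can exceed $c$, and it is at most $cp$. So \eqref{eq:Dr} gives
\[
\|Q^{-1/2}TQ^{-1/2}-I\|_F\le c\big(\|D\bar r(A)\|_F+\sqrt p\,\|D\bar r(A)\|_\op\big)\le c\sqrt{p/n}\,\|A\|_F.
\]
Moreover $\|e\|_F\le2\|A^2\|_F/\sqrt n$. Lemma~\ref{lem:stein} and Step~3 yield $\TV(\Phi(G),G)\le c(p^{3/2}+B^2)/\sqrt n$. Inserting this and Step~1 into \eqref{eq:chain} completes the proof.
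\end{proof}

\subsection{Proofs for the $t$-Loss}
\begin{proof}[Proof of Theorem~\ref{thm:T}]
We whiten and return to the notation of Appendix~\ref{app:general}. A subscript $i$ refers to the $i$th observation.

\textbf{Step 1:} (Population quantities). The Hessian of the loss at $I$ is the quadratic form
\begin{equation}\label{eq:hess}
\tfrac12\tr V^2-\frac{\phi^2}{2\nu_p}(u^TVu)^2.
\end{equation}
By \eqref{eq:score} and \eqref{eq:sphere},
\[
|V|^2=c_1a(V)^2+c_2\|V^\circ\|_F^2,\qquad C_\triangle[V,V]=\frac{\sigma^2}4a(V)^2+\frac{\E\phi^2}{2p(p+2)}\|V^\circ\|_F^2,
\]
where $c_1=\E[\phi\beta]/2$ and $c_2=1/2-\E\phi^2/(\nu_pp(p+2))$. We have $p^2\le\E\phi^2\le\nu_pp$, so $c_2\in[1/4,1/2]$. Further,
\[
1/\kappa\le\sigma^2=\E\tau(\phi)\le\kappa\,\E[\phi\beta]\le\kappa\nu_p\E\beta=\kappa\nu.
\]
Both forms are thus comparable to $|V|_*^2=a(V)^2+\|V^\circ\|_F^2$. In particular, $c^{-1}I\preceq Q\preceq cI$ and $\|V\|_\op\le c|V|\le c\sqrt p\,\|V\|_\op$. Lemmas~\ref{lem:even} and~\ref{lem:prox} give
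\begin{equation}\label{eq:PiW}
b\le cB_t,\qquad \big\|\,\|\Pi(W)\|_\op\big\|_{L^2}\le c(\sqrt p+B_t).
\end{equation}
The bound on $\delta_n$ follows from Markov's inequality. The other claims are trivial unless $p+B_t$ is below a small multiple of $\sqrt n$, which we assume from now on.

\textbf{Step 2:} (Derivative bounds). For $|V|_*\le1/4$, put
\[
z(V)=\frac{V^\circ-a(V)I}{1+a(V)}.
\]
Then $Z=z(V)$ satisfies $|Z|_*\le1/3$ and $I+V=(I+Z^\circ)/(1+a(Z))$. The first three derivatives of $z$ are bounded in the norm $|\cdot|_*$ by an absolute constant. Define
\[
\zeta(Z)=\beta a(Z)+(1-\beta)u^TZ^\circ u,\qquad \omega(Z)=\sqrt\beta\,|a(Z)|+\|Z^\circ u\|_2.
\]
Direct substitution shows that $L_n(I+V)-L_n(I)=\mathcal L(z(V))$, where
\[
\mathcal L(Z)=-\tfrac12\log\det(I+Z^\circ)-\tfrac\nu2\log(1+a(Z))+\frac{\nu_p}{2n}\sum_i\log(1+\zeta_i(Z)).
\]
Differentiating in the observations along \eqref{eq:field} gives $\Gamma_n(V)H=-\nabla_V\dot{\mathcal L}_H(z(V))$, with
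\[
\dot{\mathcal L}_H(Z)=\frac{\nu_p}{2n}\sum_i\frac{\dot\zeta_{i,H}(Z)}{1+\zeta_i(Z)},\qquad \dot\zeta_H(Z)=\dot\beta\{a(Z)-u^TZ^\circ u\}+2(1-\beta)\dot u^TZ^\circ u.
\]
Here $|\dot\beta|=|\dot\phi|/\nu_p\le\kappa\beta|a(H)|$ and $\|\dot u\|_2\le c\|H^\circ u\|_2$. Consequently
\begin{equation}\label{eq:omega}
|\zeta(Z)|\le\min\{|Z|_*,\omega(Z)\},\qquad |\dot\zeta_H(Z)|\le c\,\omega(H)\omega(Z),\qquad \omega(Z)\le3\|Z\|_\op.
\end{equation}

Regard $\zeta_i$ as a vector through the inner product of $|\cdot|_*$, and put
\[
\Lambda=1+\Big\|\frac{\nu_p}n\sum_iu_iu_i^T\Big\|_\op+\Big|\frac{\nu_p}n\sum_i\zeta_i\Big|_*.
\]
Since $\beta_i=\zeta_i(I)$, we have $(\nu_p/n)\sum_i\omega_i(Z)^2\le2\Lambda|Z|_*^2$. On $|Z|_*\le1/3$, all denominators are at least $2/3$. By \eqref{eq:omega}, the $i$th summands of $D^2\mathcal L$ and $D\dot{\mathcal L}_H$ are then bounded by $c\nu_p/n$ times a product of two factors $\omega_i$. Those of $D^3\mathcal L$ and $D^2\dot{\mathcal L}_H$ are bounded in the same way with three factors.

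Apply the Cauchy--Schwarz inequality to two of the factors. For the log-determinant, use $|\tr(A_1A_2A_3)|\le\|A_1\|_\op\|A_2\|_F\|A_3\|_F$. Together with $|D\mathcal L(0)|\le c\Lambda$, this gives, uniformly on $|Z|_*\le1/3$,
\begin{equation}\label{eq:deriv}
\begin{gathered}
|D\mathcal L|+\|D^2\mathcal L\|_\op\le c\Lambda,\qquad |D\dot{\mathcal L}_H|\le c\Lambda|H|,\\
|D^3\mathcal L[Z_1,Z_2,H]|+|D^2\dot{\mathcal L}_H[Z_1,Z_2]|\le c\Lambda\|Z_1\|_\op|Z_2||H|.
\end{gathered}
\end{equation}
By the chain rule, $H_n$ and $\Gamma_n$ are Lipschitz with constant $\Lambda_n=c\Lambda$.

\textbf{Step 3:} (Conditions (iii)--(v)). The score \eqref{eq:score} has norm at most $cp$. The random part of \eqref{eq:hess} has rank one and norm at most $cp$. The bilinear form $\dot\zeta$ has bounded operator norm and rank at most $p$, so each summand of $\Gamma_n(0)$ has Frobenius norm at most $cp^{3/2}$. The two averages in $\Lambda$ have summands of Hilbert norm at most $\nu_p$. Their means have the bounded norms $\nu_p/p$ and $\nu$.

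A centered average of i.i.d.\ Hilbert-valued variables bounded by $K$ has $L^k$ norm at most $cK/\sqrt n$. Hence, for each fixed $k$, the following variables have $L^k$ norm at most $c$:
\begin{equation}\label{eq:mom}
\frac{|W_n|}p,\qquad \frac{\sqrt n}p\|H_n(0)-I\|_F,\qquad \frac{\sqrt n}p(\Lambda-c)_+,\qquad \frac{\sqrt n}{p^{3/2}}\|\Gamma_n(0)-Q\|_F.
\end{equation}
Thus (i)--(v) hold after enlarging $\kappa$. In particular, we may take $\mathcal B\subset\{|V|_*\le1/4\}$.

\textbf{Step 4:} (Localization of the global minimizer). Suppose $M\le1/4$ and $|W_n|\le\rho\sqrt n/8$. For $|V|=\rho$, Taylor's formula gives
\[
L_n(I+V)-L_n(I)\ge\tfrac38\rho^2-\tfrac18\rho^2>n^{-1/2}\Pen(\Theta_0).
\]
On the other hand, $L_n(\hT_n)-L_n(I)\le n^{-1/2}\Pen(\Theta_0)$, because the penalty is nonnegative. The function $t\mapsto L_n(\hT_n^{\,t})$ is a linear term plus log-sum-exp terms, so it is convex. The last inequality therefore holds along the whole path $\hT_n^{\,t}$, $0\le t\le1$, and this path cannot reach the sphere $|V|=\rho$. By \eqref{eq:M} and \eqref{eq:mom},
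\[
\PP(\mathcal E^c)\le cp/\sqrt n.
\]
Theorem~\ref{thm:general} now proves \eqref{eq:Tfull}.

\textbf{Step 5:} (Operator norm of the error). For \eqref{eq:Tshape}, we may assume
\[
\epsilon=(\sqrt p+B_t)(p+B_t)/\sqrt n\le1.
\]
Take $Y,U,V,T$ from Lemma~\ref{lem:Y}. Then $\|U\|_{L^k}\le c(p+B_t)$. By \eqref{eq:R} and \eqref{eq:mom},
\[
\|Y-W_n\|_{L^2}\le c(p+B_t)^2/\sqrt n\le c\sqrt p.
\]
We use the following result \cite[Proposition~3.1]{LNP}: if \eqref{eq:stein} holds with $e=0$, then the quadratic Wasserstein distance to $\mathcal N(0,I)$ is at most $(\E\|T-I\|_F^2)^{1/2}$. The vector $W_n$ satisfies \eqref{eq:stein} with $e=0$ and the matrix $\Gamma_n(0)$. After standardizing, we obtain a coupling with $\|W_n-W\|_{L^2}\le c$.

Since $U$ is $\Pi(Y)$ times a scalar in $[0,1]$, we have $\|U\|_\op\le\|\Pi(W)\|_\op+c|Y-W|$. Together with \eqref{eq:PiW} and \eqref{eq:mom}, this gives
\begin{equation}\label{eq:Uop}
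\big\|\Lambda\|U\|_\op\big\|_{L^2}\le c\big\|\,\|U\|_\op\big\|_{L^2}+c\|(\Lambda-c)_+\|_{L^4}\|U\|_{L^4}\le c(\sqrt p+B_t).
\end{equation}

\textbf{Step 6:} (The traceless block). Let $H_n^\circ$ be the restriction of the form $H_n$ to traceless matrices. For traceless $F_1,F_2$,
\[
H_n^\circ(V)[F_1,F_2]=\frac{D^2\mathcal L(z(V))[F_1,F_2]}{(1+a(V))^2},\qquad \langle F_1,\Gamma_n(V)H\rangle=-\frac{D\dot{\mathcal L}_H(z(V))[F_1]}{1+a(V)}.
\]
By \eqref{eq:deriv}, these blocks differ from their values at $0$ by at most $c\Lambda\|V\|_\op$ in operator norm. The rest of $H_n(V)-H_n(0)$ and of $\Gamma_n(V)-\Gamma_n(0)$ has rank at most two and norm at most $c\Lambda|V|$. Both differences thus have Frobenius norm at most $cp\Lambda\|V\|_\op$. Lemma~\ref{lem:Y}(c), \eqref{eq:mom} and \eqref{eq:Uop} give
\[
(\E\|T-Q\|_F^2)^{1/2}\le c\epsilon.
\]

Next, write $H_n^\circ(0)-I=n^{-1}\sum_iK_i$, with i.i.d.\ centered symmetric $K_i$. By \eqref{eq:hess} and \eqref{eq:sphere}, $\|K_i\|_F\le cp$ and $\E K_i^2\preceq cI$. Expanding the fourth power and using $\tr(K_1K_2K_1K_2)\le\tr(K_1^2K_2^2)$ and $p^2\le n$, we find
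\[
\E\|H_n^\circ(0)-I\|_\op^4\le\frac{3\tr[(\E K_1^2)^2]}{n^2}+\frac{\E\tr K_1^4}{n^3}\le\frac{cp^2}{n^2}.
\]
Integrate $D\mathcal R$ along the segments from $0$ to $U^\circ$ and from $U^\circ$ to $U$. Both lie in $\sqrt n\mathcal B$, and the second has length at most $c\|U\|_\op$. We obtain
\[
|\mathcal R(U)^\circ|\le c\big(\|H_n^\circ(0)-I\|_\op+\Lambda\|V\|_\op\big)|U|+c\|H_n(0)-I\|_\op\|U\|_\op.
\]
By the Cauchy--Schwarz inequality, the right side has expectation at most $c\epsilon$. Restrict \eqref{eq:stein} to maps $g$ that depend only on, and take values in, the traceless block. Lemma~\ref{lem:stein} then gives $\TV(Y^\circ,W^\circ)\le c\epsilon$.

\textbf{Step 7:} (Conclusion). Let $\Pi_0$ be the proximal map of the directional derivative, so that $\hU=\Pi_0(W)$. Before whitening,
\[
\Pen'(\Theta_0;a\Theta_0+U^\circ)=a\Pen(\Theta_0)+\Pen'(\Theta_0;U^\circ).
\]
The two components are orthogonal, so $\Pi_0(y)^\circ$ depends only on $y^\circ$. On $\mathcal E\cap\{\hU_n\in\mathcal O_n\}$, we have $\hU_n=\Pi(Y)=\Pi_0(Y)$. By Step~4, \eqref{eq:Uop} and Markov's inequality, this event fails with probability at most
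\[
c\epsilon+c\,\frac{\|\Theta_0\|_\op(\sqrt p+B_t)}{\Delta\sqrt n}.
\]
This proves \eqref{eq:Tshape}. On the same event, $\patt(\hT_n)=\lim_{\varepsilon\downarrow0}\patt(\Theta_0+\varepsilon\hU_n)$. Patterns are invariant under positive scaling, so this limit depends only on $\hU_n^\circ$. The last claim follows.
\end{proof}

\subsection{Proofs of the Lower Bounds}
We use the following properties of the proximal map of $J$. It commutes with permutations and sign changes, and it moves each coordinate toward zero without crossing it. Moreover, every subgradient $z$ of $J$ satisfies
\begin{equation}\label{eq:l1}
\|z\|_1=z^T\sign(z)\le J(\sign(z))\le m\bar\lambda\le m/3.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
We keep the notation of Appendix~\ref{app:G} and put $\epsilon=\sqrt{p^3/n}\le1$. Here $G$ has density proportional to $e^{-\tr G^2/4}$. The matrix $A=\Pi(G)$ has the same diagonal as $G$, and $\vec_+A$ is the proximal point of $\vec_+G\sim\mathcal N(0,I_m)$ for $J$. By Lemma~\ref{lem:prox}, the variable
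\[
N=\sqrt p+\|G\|_\op+\|A\|_\op
\]
satisfies $\|N\|_{L^k}\le c\sqrt p$. Hence $\mathcal A=\{N\le\sqrt n/8\}$ has $\PP(\mathcal A^c)\le c\epsilon^2$.

For a vector field $F=F(G)$, write $\delta(F)=\frac12\tr(GF)-\operatorname{div}F$. Gaussian integration by parts gives the standard relations
\begin{equation}\label{eq:div}
\E\delta(F)=0,\qquad \E\delta(F)^2\le\E\big(\|F\|_F^2+\|DF\|_F^2\big).
\end{equation}

\textbf{Step 1:} (Likelihood ratio). With respect to the entries on and below the diagonal, $G_n$ has the Wishart density
\[
\frac{n^{-d/2}(n/2)^{np/2}}{\pi^{m/2}\prod_{j=0}^{p-1}\Gamma((n-j)/2)}\,\det(I-x/\sqrt n)^{(n-p-1)/2}\,e^{-np/2+\sqrt n\tr x/2}.
\]
Stirling's formula gives
\[
\log\Gamma\Big(\frac{n-j}2\Big)=\frac{n-j-1}2\log\frac n2-\frac n2+\frac12\log2\pi+O\Big(\frac{(j+1)^2}n\Big).
\]
So the density at $0$ is $(2\pi)^{-m/2}(4\pi)^{-p/2}e^{O(\epsilon^2)}$, which is that of $G$ up to the last factor. For $\|x\|_\op\le\sqrt n/2$, expanding the determinant shows that the logarithm of the density ratio of $G_n$ to $G$ equals
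\[
\frac{P(x)}{\sqrt n}+O\Big(\frac{p^3+p\tr x^2+\tr x^4}n\Big),\qquad P(x)=-\tfrac16\tr x^3+\tfrac{p+1}2\tr x.
\]

Let $\mathsf L$ be the density ratio of $Y_n=\Phi^{-1}(G_n)$ to $G$, evaluated at $G$, and put $F=\bar r(A)$. Then $\|F\|_\op\le\min(N/2,2N^2/\sqrt n)$. On $\mathcal A$, the change of variables formula gives
\[
\log\mathsf L=\frac{P(G-F)}{\sqrt n}+\tfrac12\tr(GF)-\tfrac14\|F\|_F^2+\log\det(I-DF)+O(pN^4/n).
\]
By \eqref{eq:Dr}, $\|DF\|_\op\le1/2$, so $\log\det(I-DF)=-\operatorname{div}F+O(\|DF\|_F^2)$. Each of $\|F\|_F^2$, $\|DF\|_F^2$ and $|P(G-F)-P(G)|/\sqrt n$ is $O(pN^4/n)$.

The derivative of $\bar r(t)-t^2/\sqrt n$ is $O(t^2/n)$ on $\R$. So \eqref{eq:div} gives
\[
\|\delta(F)-\delta(A^2)/\sqrt n\|_{L^2}\le cp^2/n.
\]
Altogether, $\E[|\log\mathsf L-\Xi|\,\mathbb I_{\mathcal A}]\le c\epsilon^2$, where
\[
\Xi=n^{-1/2}\{P(G)+\delta(A^2)\}.
\]
The polynomial $P$ is odd. The Gaussian Poincar\'e inequality and \eqref{eq:div} therefore give $\E\Xi=0$ and $\|\Xi\|_{L^2}\le c\epsilon$.

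Use $\mathsf L\ge1+\log\mathsf L$ on $\mathcal A$ and $\mathsf L\ge0$ elsewhere. This shows that the negative part of $\mathsf L-1-\Xi$ has expectation at most $c\epsilon^2$. That variable has mean zero, so
\begin{equation}\label{eq:LR}
\E|\mathsf L-1-\Xi|\le c\epsilon^2,\qquad \PP\big(\hU_n\ne\Pi(Y_n)\big)\le\E[\mathsf L\,\mathbb I_{\mathcal A^c}]\le c\epsilon^2.
\end{equation}

\textbf{Step 2:} (Signed triangles). Define
\[
\mathcal T=\binom p3^{-1/2}\sum_{i<j<k}\sign(A_{ij}A_{jk}A_{ik}).
\]
Condition on the diagonal of $G$ and on the moduli of its entries. The edge signs $\varepsilon_e=\sign G_e$ are then independent and uniform, and the moduli $|A_e|$ are fixed. So $\mathcal T$ is a Rademacher chaos of degree three with variance at most one, and Bonami's inequality gives $\E\mathcal T^4\le9^3$. Only monomials in the signs of the three edges of a triangle are correlated with $\mathcal T$.

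Put $\alpha_e=|A_e|$ and $y_e=|G_e|\,\mathbb I\{A_e\ne0\}$. These pairs are exchangeable over the $m$ edges. Terms with a repeated vertex do not depend on the edge signs. Hence, for three distinct edges labeled $1,2,3$,
\[
\E[\mathcal TP(G)]=-\binom p3^{1/2}\E[y_1y_2y_3],\qquad \E\big[\mathcal T\,\tfrac12\tr(GA^2)\big]=3\binom p3^{1/2}\E[y_1\alpha_2\alpha_3].
\]

In $\operatorname{div}(A^2)=\sum_{i\le j}\partial(A^2)_{ij}/\partial G_{ij}$, the terms that depend on the edge signs are $A_g\,\partial A_f/\partial G_e$, where $(e,f,g)$ runs over the $6\binom p3$ ordered triangles. By equivariance, $\partial A_f/\partial G_e=\varepsilon_e\varepsilon_fD_{ef}$, where $D$ depends only on the moduli. The proximal map is $1$-Lipschitz, so $\sum_{e,f}D_{ef}^2\le m$. Exchangeability gives $\E D_{ef}^2\le1/(m-1)$ for $e\ne f$. Thus
\[
|\E[\mathcal T\operatorname{div}(A^2)]|\le c\binom p3^{1/2}m^{-1/2}.
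\]

Let $\bar\alpha$, $\bar y$ and $\bar g$ be the averages of $\alpha_e$, $y_e$ and $|G_e|$ over the edges. Only a fraction $O(1/m)$ of the triples of edges contains a repetition. Combining the last two displays,
\[
\E[\Xi\mathcal T]=n^{-1/2}\binom p3^{1/2}\Big\{\E\big[\bar y\,(3\bar\alpha^2-\bar y^2)\big]+O(m^{-1/2})\Big\}.
\]
By \eqref{eq:l1}, $\bar g-1/3\le\bar\alpha\le\bar y\le\bar g$. Moreover $\bar g\to\sqrt{2/\pi}$ in every $L^k$, and
\[
3\big(\sqrt{2/\pi}-1/3\big)^2>0.647>0.637>2/\pi.
\]
So $\E[\Xi\mathcal T]\ge2c'\epsilon$ for $p\ge p_0$, where $c'>0$ and $p_0$ do not depend on the weights.

\textbf{Step 3:} (A bounded test). Let $\mathcal T_K$ be $\mathcal T$ clipped to $[-K,K]$. Then $\E(\mathcal T-\mathcal T_K)^2\le9^3/K^2$. Hence $\E[\Xi\mathcal T_K]\ge c'\epsilon$ for a large absolute constant $K$. Since $\mathcal T_K$ is a function of the edge signs of $A$, \eqref{eq:LR} gives
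\[
2K\,\TV\big(\sign(\vec_+\hU_n),\sign(\vec_+\hU)\big)\ge c'\epsilon-cK\epsilon^2.
\]
The right side is at least $c'\epsilon/2$ when $n\ge C_0p^3$ with $C_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b) and (c)]
The convergence statements follow from Theorems~\ref{thm:G} and~\ref{thm:T}. For the pattern in (c), note that $\vec_+U=\vec_+U^\circ$ when $\Theta_0=I_p$.

Conversely, suppose that $\TV(\hU_n,\hU)\to0$ along a subsequence on which $p^3/n$ in case (b), or $p^4/n$ in case (c), stays above a positive constant. Then $p\to\infty$. We derive a contradiction.

In both models $C=C_\triangle$. The vector $\vec_+\hU$ minimizes
\[
c_2\|w\|_2^2-\sqrt{2c_2}\,y^Tw+J(w),\qquad y\sim\mathcal N(0,I_m),
\]
with $c_2=1/2$ in case (b) and $c_2=1/2-1/(\nu_p+2)$ in case (c). The optimality condition and \eqref{eq:l1} give $2c_2\|\vec_+\hU\|_1\ge\sqrt{2c_2}\,\|y\|_1-m/3$. Lemma~\ref{lem:prox} gives $\|\hU\|_\op=O_P(\sqrt p)$. By the law of large numbers and the assumed convergence in total variation,
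\begin{equation}\label{eq:inherit}
\PP\big(\|\vec_+\hU_n\|_1\ge0.4\,m\big)\to1,\qquad \|\hU_n\|_\op=O_P(\sqrt p)=o_P(\sqrt n).
\end{equation}

\textbf{Case (b).} The diagonal is not penalized, so \eqref{eq:KKT} gives
\[
\frac{\tr\hU_n}{\sqrt{2p}}-\frac{\tr G_n}{\sqrt{2p}}=\frac{\tr r(\hU_n)}{\sqrt{2p}}.
\]
The first term on the left converges to $\mathcal N(0,1)$, because $\tr\hU=\tr G$. So does the second, which up to sign is a standardized $\chi^2_{np}$ variable. By \eqref{eq:inherit}, with probability tending to one,
\[
\tr r(\hU_n)\ge\frac{\|\hU_n\|_F^2}{2\sqrt n}\ge\frac{0.16\,m}{\sqrt n}.
\]
The difference of the two terms therefore exceeds a positive constant with probability tending to one. This is impossible for two sequences with the same normal limit.

\textbf{Case (c).} Put $t_i=(1-\beta_i)\,u_i^T\hU_nu_i/\sqrt n$. The derivative of the objective along $t\mapsto t\hT_n$ vanishes at $t=1$. Since $\Pen(\hT_n)=\Pen(\hU_n)/\sqrt n$, this says
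\[
\frac1n\sum_i\frac{\nu_p\beta_i}{1+t_i}=\nu+\frac{2\Pen(\hU_n)}n.
\]
By Example~\ref{ex:t}, all moments of $\nu_p\beta$ are bounded uniformly in $p$. By \eqref{eq:inherit}, $\max_i|t_i|=O_P(\sqrt{p/n})$. Expand $(1+t_i)^{-1}=1-t_i+O(t_i^2)$, multiply by $\sqrt n$, and use $\nu_p\beta_i-\nu=p-\phi_i$. We obtain
\[
\frac1{\sqrt n}\sum_i(p-\phi_i)-\tr\Big(\hU_n\,\frac1n\sum_i\phi_i\beta_iu_iu_i^T\Big)=\frac{2\Pen(\hU_n)}{\sqrt n}+O_P(p/\sqrt n).
\]
The average inside the trace has mean $2c_1I/p$ and deviates from it by $O_P(n^{-1/2})$ in Frobenius norm. Since $\|\hU_n\|_F=O_P(p)$,
\[
\frac1{\sqrt n}\sum_i(p-\phi_i)-2c_1a(\hU_n)=\frac{2\Pen(\hU_n)}{\sqrt n}+O_P(p/\sqrt n).
\]

We have $\sigma^2\to2\nu$, so the first term on the left converges to $\mathcal N(0,2\nu)$ by Lyapunov's theorem. So does the second, because $2c_1a(\hU)\sim\mathcal N(0,\sigma^2)$ by \eqref{eq:limit}. Chebyshev's sum inequality and \eqref{eq:inherit} give
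\[
\Pen(\hU_n)\ge\bar\lambda\,\|\vec_+\hU_n\|_1\ge0.4\,\bar\lambda m
\]
with probability tending to one. Since $p\to\infty$, the difference of the two terms is then at least a positive multiple of $p^2/\sqrt n$, with probability tending to one. This is bounded away from zero, and we reach the same contradiction as in case (b).
\end{proof}

\end{document}
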